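# Flow Control with an Unknown Threshold: Convergence and Exact Rate of an Integer-Valued Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The discrete-time $M|M|1$ flow control model of Ma and Makowski is studied when neither the threshold $L$ nor the bias $\eta$ of the target policy is known. The target policy makes the average of a nondecreasing cost equal to a level lying strictly between its extreme values. Ma and Makowski asked whether the integer part of a Stochastic Approximation iterate can serve as the threshold. For nonsummable gains $a_n\downarrow0$ and $0<\eta<1$, the iterate is shown to converge almost surely if and only if $a_n\log n\to0$. If also $a_n/a_{n+1}=1+O(1/n)$, the error has exact order $a_n\log n$, and both one-sided constants are identified. Under these gain conditions, and also when $\eta=0$, all sample average costs converge to those of the target policy. This last property can fail for square-summable gains. Finally, a staged scheme keeps the expected cumulative error bounded for every cost of polynomial growth, under a moment condition on the initial queue size. The bound depends on the model parameters.

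## 1. Introduction

A controller guards the entrance to a slotted single-server queue with Bernoulli arrivals and geometric service times. It seeks the largest throughput compatible with a bound $V$ on the long-run average queue size. When the bound is binding, a threshold policy $(L,\eta)$ is optimal [9]. This policy admits arrivals below $L$, refuses them above $L$, and admits them with probability $\eta$ at $L$. Both $L$ and $\eta$ depend on the arrival and service rates, which the controller may not know.

Ma and Makowski [10] took $L$ as known and estimated $\eta$ by a projected Robbins–Monro recursion. For square-summable gains, and under a moment condition on the initial queue size, they proved convergence of the estimates and of the average costs (Theorems 3.1 and 3.2 of [10]). For unknown $L$, their Section 9 proposes the recursion
$$\Lambda(n)=\big[\Lambda(n-1)+a_n\big(V-r(X(n))\big)\big]^+,\qquad\text{with threshold }\lfloor\Lambda(n)\rfloor .\tag{1.1}$$
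Here $X(n)$ is the queue size and $r$ is the nondecreasing cost being constrained. The analysis of (1.1) was left open, because the transition probabilities jump whenever $\Lambda(n)$ crosses an integer.

This paper analyzes (1.1) for all arrival and service rates, with no prior bound on $L$. The level $V$ is assumed to lie strictly between the extreme average costs, and the gains $a_n\downarrow0$ are assumed nonsummable.

1. When $0<\eta<1$, the iterate converges almost surely if and only if $a_n\log n\to0$, and the limit is $L+1$. No moment condition is needed. The result holds for general monotone rules that turn the iterate into a threshold, so it also sharpens Theorem 3.1 of [10].
2. If in addition $a_n/a_{n+1}=1+O(1/n)$, the upper and lower limits of $(\Lambda(n)-L-1)/(a_n\log n)$ are finite nonzero constants, which are computed. For $a_n=1/n$ the error is thus of order $(\log n)/n$.
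3. Under the same gain conditions, and for every $\eta$, the scheme attains the average costs of $(L,\eta)$ although it never randomizes. The gain conditions of [10] do not suffice for this.
4. A staged scheme reduces the expected cumulative cost error from $o(n)$ to $O(1)$ for every $\eta$. This holds for costs of polynomial growth, given a suitable moment of the initial queue size.

The closest work on this model is [11], where long-run optimality is obtained from maximum likelihood estimates of the rates, and [12], where a sample average is steered by switching between two *given* policies. The steering idea is used within each stage of our last scheme.

In the general theory, Fort et al. [5] allow discontinuous updates but require transition kernels that are Hölder continuous in the parameter. The differential inclusion method of Borkar [2] describes limit sets of bounded iterates and gives no rate. Roy et al. [16] learn thresholds after smoothing them. Law, Walton and Yang [8], building on Hajek [6], prove exponential concentration at the scale $a_n$ under a one-step drift condition. That condition fails for (1.1), whose next increment is governed by the current queue size. The condition $a_n\log n\to0$ is a classical *sufficient* condition for sub-Gaussian martingale noise [1].

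For finite ergodic constrained decision processes, Chen, Jain and Luo [3] obtain worst-case regret $\tilde O(\sqrt n)$ with bounded constraint violation. Cohen, Subramanian and Zhang [4] obtain bounded regret in Naor's unconstrained admission problem when the optimal thresholds are nonzero. Our bounded-error result, like theirs, is for fixed parameters.

The proofs use neither an ODE nor continuity in the parameter. They rest on one exponential supermartingale that is valid for all thresholds on a given side of the target. Its construction comes from the theory of Markov additive processes [14], where logarithmic laws for maximal segment sums are known [7]. Poisson equations are used as in [10, 13], and the stages end at growing boundaries as in tests of power one [15].

The model is set up in Section 2. Section 3 states the main results and Section 4 applies them to optimal flow control. Section 5 collects properties of threshold policies. The proofs occupy Sections 6–9, and Section 10 records some limitations.

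As for notation, $\mathbb N=\{0,1,\dots\}$ and $\bar x=1-x$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. In almost sure statements, the constants implicit in $O(\cdot)$ may be random.

## 2. Model

Fix $\lambda,\mu\in(0,1)$. The queue size evolves according to
$$X(n+1)=X(n)+U(n)A(n)-1[X(n)\ne0]\,B(n),\qquad X(0)=\Xi ,$$
where $\Xi$ is an arbitrary $\mathbb N$-valued random variable. Let $\mathcal F_n$ be generated by $\Xi$ and by $U(i),A(i),B(i)$ for $i<n$. The variables $A(n)$ and $B(n)$ are Bernoulli with parameters $\lambda$ and $\mu$. They are independent of each other and of $(\mathcal F_n,U(n))$. A policy specifies the probabilities $u_n=P[U(n)=1\mid\mathcal F_n]$ of the admission decisions $U(n)\in\{0,1\}$.

Thus $E[\phi(X(n+1))\mid\mathcal F_n]=Q_{u_n}\phi(X(n))$, where
$$Q_u\phi(x)=\phi(x)+p(x,u)[\phi(x+1)-\phi(x)]-q(x,u)[\phi(x)-\phi(x-1)].$$
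Here $p(0,u)=u\lambda$ and $q(0,u)=0$, while $p(x,u)=u\lambda\bar\mu$ and $q(x,u)=\mu(1-u\lambda)$ for $x\ge1$. In particular:

**(M)** If $\phi$ is nondecreasing (nonincreasing), then so is $u\mapsto Q_u\phi(x)$.

Call a slot *still*, *down* or *up* if $(A,B)$ equals $(0,0)$, $(0,1)$ or $(1,0)$, respectively. Let $p_0>0$ be the smallest of the three probabilities.

For real $\theta\ge0$, the *threshold* $\theta$ admits with probability $f_\theta(x)=\min\{1,(\theta-x)^+\}$. The policy $(L,\eta)$ is the threshold $L+\eta$. The kernel $P_\theta\phi(x)=Q_{f_\theta(x)}\phi(x)$ has the single recurrent class $S_\theta=\{0,\dots,\lceil\theta\rceil\}$, with invariant law $\pi_\theta$.

Every scheme below uses $u_n=f_{\theta_n}(X(n))$ for an adapted sequence $\theta_n$. Let $k$ be an integer. If $\theta_n\le k$ for all $n\ge m$, then $X(n)\le\max\{X(m),k\}$ for $n\ge m$, and almost surely $X(n)\le k$ eventually.

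## 3. Problem statement and Stochastic Approximations

The controller knows a mapping $r:\mathbb N\to\mathbb R$ and a level $V$. Put $J(\theta)=\pi_\theta(r)$ and $\xi_n=V-r(X(n))$. The following assumption is in force throughout.

**(A)** *The mapping $r$ is nondecreasing, and $r(0)<V<\sup_\theta J(\theta)$.*

The hypotheses (A1)–(A2) of [10] imply (A), except in the boundary case $V=r(0)$. By Lemma 5.1 below, the equation $J(\theta)=V$ has a unique solution
$$\theta^*=L+\eta>0,\qquad L\in\mathbb N,\quad 0\le\eta<1 .$$
The target policy $g$ is the threshold $\theta^*$. Its average cost for a mapping $c:\mathbb N\to\mathbb R$ is $J^c(g)=\pi_{\theta^*}(c)$.

Let $D$ be $[0,b]$ or $[0,\infty)$, let $\Pi_D$ be the projection on $D$, and let $\Theta:D\to[0,\infty)$ be nondecreasing. No continuity is assumed. Starting from a fixed $\Lambda(0)\in D$, set
$$\Lambda(n)=\Pi_D\big[\Lambda(n-1)+a_n\xi_n\big],\qquad\theta_n=\Theta(\Lambda(n)).\tag{3.1}$$
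The gains are deterministic and satisfy

**(G)** $0<a_n\downarrow0$ *and* $\sum_na_n=\infty$.

Some results also use

**(R)** $a_n/a_{n+1}=1+O(1/n)$.

Define
$$y_-=\sup\{y\in D:\Theta(y)<\theta^*\},\qquad y_+=\inf\{y\in D:\Theta(y)>\theta^*\},$$
with $\sup\emptyset=0$ and $\inf\emptyset=\sup D$. Put $I=[y_-,y_+]$. Three cases are of interest.

- **(E1)** $D=[0,1]$ and $\Theta(y)=L_0+y$, where $L_0$ is a known integer with $L_0\le\theta^*\le L_0+1$. This is the scheme of [10], and $I=\{\theta^*-L_0\}$.
- **(E2)** $D=[0,\infty)$ and $\Theta(y)=y$. Here $I=\{\theta^*\}$.
- **(E3)** $D=[0,\infty)$ and $\Theta(y)=\lfloor y\rfloor$. This is (1.1). Here $I=\{L+1\}$ if $\eta>0$, and $I=[L,L+1]$ if $\eta=0$.

**Theorem 3.1** *Assume* (A), (G) *and $y_+<\infty$.*

(i) *If $a_n\log n\to0$, then $\operatorname{dist}(\Lambda(n),I)\to0$ almost surely.*

(ii) *Otherwise, almost surely $\Lambda(n)$ does not converge to any limit smaller than $\sup D$.*

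*Hence, if $I=\{y^*\}$ with $y^*<\sup D$, then $\Lambda(n)\to y^*$ almost surely if and only if $a_n\log n\to0$.*

Nonincreasing square-summable gains satisfy $na_n^2\to0$, so (i) covers all the gains of [10].

To state the rate, let $\rho_\theta(s)$ be the spectral radius of the matrix $\big(e^{s(V-r(x))}P_\theta(x,y)\big)_{x,y\in S_\theta}$. For $\theta\ne\theta^*$ put
$$\gamma(\theta)=\sup\{|s|:\rho_\theta(s)<1\}\in(0,\infty].$$
When $\eta>0$, define the finite positive constants
$$\gamma_+=\gamma(L+1),\qquad\gamma_-=\min\Big\{\gamma(L),\ \frac{\log(1/\bar\mu)}{r(L+1)-V}\Big\}.$$

**Theorem 3.2** *Consider* (E3) *under* (A), (G), (R), *with $a_n\log n\to0$ and $\eta>0$. Almost surely,*
$$\limsup_n\frac{\Lambda(n)-L-1}{a_n\log n}=\frac1{\gamma_+},\qquad\liminf_n\frac{\Lambda(n)-L-1}{a_n\log n}=-\frac1{\gamma_-},\tag{3.2}$$
*and*
$$\sum_{t<n}r(X(t))=nV+O(\log^2n).\tag{3.3}$$

So the integer part never settles. It keeps alternating between $L$ and $L+1$, and the next result shows that this alternation replaces the randomization in $g$.

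**Theorem 3.3** *Assume* (A), (G) *and $a_n\log n\to0$. Consider* (E1), (E2), *or* (E3) *together with* (R). *For every $c:\mathbb N\to\mathbb R$,*
$$\frac1n\sum_{t<n}c(X(t))\to J^c(g)\quad\text{almost surely.}\tag{3.4}$$
*The convergence also holds in $L^1$ if $\{c(X(n))\}$ is uniformly integrable. This is so when $|c(x)|\le C(1+x)^d$ and $E\Xi^d<\infty$ for some $d\ge0$.*

Condition (R) cannot simply be dropped.

**Proposition 3.4** *Consider* (E3) *under* (A), *with $r(x)=x$, $L\ge1$ and $\eta>0$. There are square-summable gains satisfying* (G) *for which, almost surely, $\frac1n\sum_{t<n}X(t)$ does not converge to $V$.*

The last scheme, denoted $\alpha^*$, needs no gains. It works in stages $s=1,2,\dots$, each carrying an integer index $j_s\ge1$, with $j_1=1$. Stage $s$ with index $j$ proceeds as follows.

1. *Draining phase.* Reject all arrivals until the queue is empty.
2. *Running phase.* Reset the clock to $t=0$ and put $Z_t=\sum_{i<t}\xi_i$. In slot $t$, use the threshold $\lceil j/2\rceil$ if $Z_t\ge0$ and $\lfloor j/2\rfloor$ if $Z_t<0$.
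3. *Update.* End the stage at $\tau=\inf\{t:|Z_t|>w_t\}$, where $w_t=(s+t)^{3/4}$ for even $j$ and $w_t=(s+t)^{1/4}$ for odd $j$. If $\tau<\infty$, set $j_{s+1}=\max\{1,\ j+\operatorname{sgn}Z_\tau\}$.

Let $j^*=2L+1[\eta>0]$.

**Theorem 3.5** *Assume* (A). *Almost surely, $\alpha^*$ uses finitely many stages, and the last one has index $j^*$. If $|c(x)|\le C(1+x)^d$ and $E\Xi^{d+1}<\infty$ for some $d\ge0$, then*
$$\sup_n\Big|E^{\alpha^*}\sum_{t<n}c(X(t))-nJ^c(g)\Big|<\infty .$$

## 4. Application to optimal flow control

Take $r(x)=x$. Then (A) says that $V$ is positive and smaller than the average queue size, possibly infinite, when everyone is admitted. For a policy $\alpha$, put
$$T_n(\alpha)=E^\alpha\sum_{t<n}\mu1[X(t)\ne0],\qquad N_n(\alpha)=E^\alpha\sum_{t<n}X(t).$$
Problem $(P_V)$ is to maximize $\liminf_nT_n(\alpha)/n$ subject to $\limsup_nN_n(\alpha)/n\le V$. Let $T(g)=\mu(1-\pi_{\theta^*}(0))$.

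**Theorem 4.1** *Assume* (A) *with $r(x)=x$.*

(i) *If $E\Xi<\infty$, every scheme covered by Theorem 3.3 solves $(P_V)$.*

(ii) *If $E\Xi^2<\infty$, there is a constant $C$ such that, for all $n$,*
$$N_n(\alpha^*)\le nV+C,\qquad T_n(\alpha^*)\ge\sup\{T_n(\alpha):N_n(\alpha)\le nV\}-C .$$

The competitors in (ii) may know $\lambda$, $\mu$ and the horizon $n$.

**Proof:** Lemma 5.4 below gives constants $\beta>0$ and $C$ such that
$$T_n(\alpha)\le nT(g)+\beta\,(N_n(\alpha)-nV)+C\tag{4.1}$$
for all $\alpha$ and $n$. Combine (4.1) with Theorems 3.3 and 3.5, applied to $c(x)=x$ and to $c(x)=\mu1[x\ne0]$. □

## 5. Properties of threshold policies

**Lemma 5.1** *The law $\pi_\theta$ is continuous in $\theta$. If $\theta<\theta'$ and $c$ is nondecreasing, then $\pi_\theta(c)\le\pi_{\theta'}(c)$, with strict inequality unless $c$ is constant on $S_{\theta'}$. In particular, $J(\theta)-V$ has a unique zero $\theta^*$, and has the sign of $\theta-\theta^*$.*

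**Proof:** Detailed balance gives
$$\pi_\theta(x+1)=\pi_\theta(x)\,\frac{p(x,f_\theta(x))}{q(x+1,f_\theta(x+1))}.$$
The fraction is continuous and nondecreasing in $\theta$. At $x=\lceil\theta'\rceil-1$ it is strictly smaller for $\theta$ than for $\theta'$. Hence $\pi_\theta/\pi_{\theta'}$ is nonincreasing and nonconstant on $S_{\theta'}$. Its covariance with $c$ under $\pi_{\theta'}$ equals $\pi_\theta(c)-\pi_{\theta'}(c)$, and the comparison follows. The last assertion follows from (A), because $r$ is nonconstant on $S_{\theta'}$ whenever $J(\theta')\ge V$. □

Detailed balance also gives, for any $\phi$ and $0\le x<\lceil\theta\rceil$,
$$\pi_\theta(x)\,p(x,f_\theta(x))\,[\phi(x+1)-\phi(x)]=\sum_{y\le x}\pi_\theta(y)\,(P_\theta\phi-\phi)(y).\tag{5.1}$$

By Perron–Frobenius theory [14], $\log\rho_\theta$ is convex and smooth, vanishes at $0$, and has derivative $V-J(\theta)$ there. Therefore $\{s:\rho_\theta(s)<1\}$ equals $(0,\gamma(\theta))$ if $\theta>\theta^*$, and $(-\gamma(\theta),0)$ if $\theta<\theta^*$. When $\gamma(\theta)$ is finite, $\rho_\theta=1$ at both endpoints. It is finite for $\theta>\theta^*$, since $\rho_\theta(s)\ge\bar\lambda e^{s(V-r(0))}$.

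The next lemma is the main tool. It allows the threshold to change in every slot.

**Lemma 5.2** *Let $\theta\ne\theta^*$ and $0<\gamma<\gamma(\theta)$. In each case below there are $\delta>0$ and $C$, independent of $m$ and of the adapted sequence $(\theta_n)$, such that*
$$P[W_m\ge z]\le Ce^{-\gamma z},\qquad z\ge0.\tag{5.2}$$

(a) *Here $\theta>\theta^*$, and $W_m$ is the supremum of $\sum_{i=m}^n(\delta+\xi_i)$ over all $n\ge m-1$ such that $\theta_m,\dots,\theta_n\ge\theta$.*

(b) *Here $\theta<\theta^*$, and $M\ge\lceil\theta\rceil$ is an integer with $\bar\mu e^{\gamma(r(M)-V)}<1$. On $[X(m)\le M]$, $W_m$ is the supremum of $\sum_{i=m}^n(\delta-\xi_i)$ over all $n\ge m-1$ such that $\theta_m,\dots,\theta_n\le\theta$. Elsewhere $W_m=0$.*

*In both cases $\limsup_mW_m/\log m\le1/\gamma$ almost surely.*

**Proof:** Put $k=\lceil\theta\rceil$. Take $s=\gamma$ in case (a) and $s=-\gamma$ in case (b). Let $\phi$ be a positive right eigenvector for $\rho=\rho_\theta(s)<1$, so that on $S_\theta$
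$$P_\theta\phi-\phi=\big(\rho e^{-s(V-r)}-1\big)\phi .$$
The left side has $\pi_\theta$-mean zero. For $s>0$ the bracket is nondecreasing in $x$, so all the sums in (5.1) are nonpositive and $\phi$ is nonincreasing. In the same way, $\phi$ is nondecreasing for $s<0$.

In case (a), define $\delta$ by $e^{-\gamma\delta}=\rho$ and set $\phi(x)=\phi(k)$ for $x>k$. Then
$$e^{\gamma(\delta+V-r(x))}Q_u\phi(x)\le\phi(x)\qquad\text{for all }x\text{ and all }u\ge f_\theta(x).$$
For $x\le k$ this follows from (M). Since $P_\theta\phi(k)\ge\phi(k)$, we have $\delta+V-r(k)\le0$, which gives the inequality for $x>k$.

In case (b), choose $\delta>0$ small and $R>1$ large so that
$$e^{\gamma\delta}\rho\le1,\qquad e^{\gamma(\delta+r(M)-V)}(\bar\mu+\mu/R)\le1 .$$
Set $\phi(x)=R^{x-k}\phi(k)$ for $k<x\le M$. Then
$$e^{\gamma(\delta+r(x)-V)}Q_u\phi(x)\le\phi(x)\qquad\text{for all }x\le M\text{ and all }u\le f_\theta(x).$$
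For $x\le k$ this follows from (M). For $x>k$ we have $u=0$ and $Q_0\phi(x)=(\bar\mu+\mu/R)\phi(x)$. The queue cannot leave $\{0,\dots,M\}$ under such controls.

In either case, consider
$$\phi(X(n))\exp\Big(\gamma\sum_{i=m}^{n-1}(\delta\pm\xi_i)\Big),\qquad n\ge m,$$
stopped when $\theta_n$ first violates the stated inequality. This is a positive supermartingale, on $[X(m)\le M]$ in case (b). The maximal inequality gives (5.2) with $C=\max\phi/\min\phi$. The last assertion follows from the Borel–Cantelli lemma. □

**Lemma 5.3** *Let $c:\mathbb N\to\mathbb R$.*

(a) *For every $\theta$ and every integer $M\ge\lceil\theta\rceil$, there is a bounded $h$ with $c-\pi_\theta(c)=h-P_\theta h$ on $\{0,\dots,M\}$.*

(b) *Let $M\ge k\ge1$ be integers with $k-1\le\theta^*\le k$, and put $\beta=\dfrac{\pi_k(c)-\pi_{k-1}(c)}{J(k)-J(k-1)}$. There is a bounded $h$ such that, for all $\theta\in[k-1,k]$,*
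$$c-J^c(g)=\beta(r-V)+h-P_\theta h\quad\text{on }\{0,\dots,M\}.\tag{5.3}$$

**Proof:** Part (a) is the Poisson equation for a finite chain with one recurrent class.

For (b), the function $c-\beta r$ has the same mean $e$ under $\pi_{k-1}$ and $\pi_k$. Solve $c-\beta r-e=h-P_kh$ by (a). Then
$$\pi_{k-1}(P_kh-P_{k-1}h)=\pi_{k-1}(P_kh-h)=0 .$$
The function $P_kh-P_{k-1}h$ vanishes off the state $k-1$, which has positive $\pi_{k-1}$-mass. So it vanishes everywhere, and $P_\theta h=P_kh$ for all $\theta\in[k-1,k]$. Integration against $\pi_{\theta^*}$ gives $e=J^c(g)-\beta V$. □

For bounded $h$, the sum $\sum_{t=m}^{n-1}(h-P_{\theta_t}h)(X(t))$ equals $h(X(m))-h(X(n))$ plus a sum of bounded martingale differences. Azuma's inequality and the Borel–Cantelli lemma therefore give, almost surely and uniformly in $m<n$,
$$\sum_{t=m}^{n-1}(h-P_{\theta_t}h)(X(t))=O\big(\sqrt{(n-m)\log n}\big).\tag{5.4}$$

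The last lemma is a finite-horizon form of the optimality of $g$ established in [9].

**Lemma 5.4** *For $r(x)=x$, inequality* (4.1) *holds.*

**Proof:** Apply Lemma 5.3(b) with $c(x)=\mu1[x\ne0]$ and $k=M=L+1$. By Lemma 5.1, $\beta>0$. So $F(x)=c(x)-T(g)-\beta(x-V)$ is strictly decreasing on $x\ge1$.

Put $\nabla h(x)=h(x+1)-h(x)$ for $x\le L$. By (5.1), $\nabla h(x)$ has the sign of the conditional mean of $F$ under $\pi_k$ given $\{x+1,\dots,k\}$. This mean is strictly decreasing in $x$.

The identity $Q_1h(L)=Q_0h(L)$ reads $\nabla h(0)=0$ if $L=0$, and $\bar\mu\nabla h(L)+\mu\nabla h(L-1)=0$ if $L\ge1$. In both cases it follows that $\nabla h(x)>0$ for $x<L$, that $\nabla h(L)\le0$, and that $F(k)\le0$.

Extend $h$ by $h(x)=h(k)$ for $x>k$. Then $Q_uh(x)\le P_kh(x)$ for all $u$ when $x\le k$. For $x>k$ we have $h(x)-Q_uh(x)=0\ge F(x)$. Thus $F\le h-Q_uh$ for all $u$, and summing expectations along any policy gives (4.1). □

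## 6. Convergence of the estimates

Let $\sigma_k=\sum_{i=m}^kx_i$. Summation by parts gives
$$\sum_{i=m}^na_ix_i=a_n\sigma_n+\sum_{k=m}^{n-1}(a_k-a_{k+1})\sigma_k .\tag{6.1}$$
This is at most $a_m\max_k\sigma_k$. It is at least $a_n\sigma_n$ if all the $\sigma_k$ are nonnegative.

**A proof of Theorem 3.1**

*(i), upper bound.* Fix $y\in D$ with $y>y_+$; if there is no such $y$, nothing needs proof. Apply Lemma 5.2(a) with $\theta=\Theta(y)>\theta^*$.

Suppose that $\Lambda(i)\ge y$ for $m\le i\le n$. The projection at $0$ is inactive at these steps, and $\theta_i\ge\theta$. By (6.1),
$$\Lambda(n)-\Lambda(m-1)\le\sum_{i=m}^na_i\xi_i\le a_mW_m-\delta\sum_{i=m}^na_i .\tag{6.2}$$
Since $W_m<\infty$ and $\sum a_i=\infty$, every excursion in $[y,\infty)$ ends. An excursion that starts at time $m\ge1$ stays below $y+a_mW_m$, and $a_mW_m=O(a_m\log m)\to0$. Hence $\limsup\Lambda(n)\le y$ almost surely. Now let $y\downarrow y_+$.

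*(i), lower bound.* The sequences $\Lambda(n)$, $\theta_n$ and $X(n)$ are now known to be almost surely bounded. Fix $y\in D$ with $y<y_-$, and put $\theta=\Theta(y)<\theta^*$. Fix an integer $M\ge\lceil\theta\rceil$ and apply Lemma 5.2(b) with a small enough $\gamma$.

Suppose that $X(m)\le M$ and $\Lambda(i)\le y$ for $m\le i\le n$. The upper projection is inactive at these steps, so
$$\Lambda(n)-\Lambda(m-1)\ge-a_mW_m+\delta\sum_{i=m}^na_i .\tag{6.3}$$
As before, $\liminf\Lambda(n)\ge y$ almost surely on $[\sup_nX(n)\le M]$. Let $M\uparrow\infty$ and then $y\uparrow y_-$.

*(ii).* Suppose that $a_n\log n\ge\kappa$ for infinitely many $n$. Choose $\epsilon>0$ with $4\epsilon\log(1/p_0)\le1$, and put $\ell=\lceil\epsilon\log n\rceil$.

The interval $[n/2,n)$ contains of order $n/\log n$ disjoint blocks of $2\ell$ slots. Independently of the others, each block consists only of down slots with probability at least $p_0^2n^{-1/2}$. By the Borel–Cantelli lemma, almost surely such a block exists for all large $n$.

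Suppose that $\Lambda(n)$ converges to a limit below $\sup D$. Then $X(n)$ is bounded, so for large $n$ the queue is empty throughout the second half of the block. During that half, $\Lambda$ rises by at least $\ell a_n(V-r(0))$. For infinitely many $n$ this is at least $\epsilon\kappa(V-r(0))$, which contradicts convergence. □

## 7. A proof of Theorem 3.2

In this section the scheme is (E3), conditions (G) and (R) hold, and $a_n\log n\to0$. Put $K=L+1$, so that $y_+=K$ and $y_-=\lceil\theta^*\rceil$. By (R),
$$1\le a_m/a_n\le e^{C(n-m)/m},\qquad n\ge m.\tag{7.1}$$

**Lemma 7.1** *Almost surely, the following hold for every value of $\eta$.*

(a) *Eventually $y_--1\le\theta_n\le K$ and $X(n)\le K$.*

(b) *Every excursion of $\Lambda$ in $[y_+,\infty)$ or in $[0,y_-)$ ends, and one that starts at time $m$ lasts $O(\log m)$ slots.*

(c) $\operatorname{dist}(\Lambda(n),I)=O(a_n\log n)$.

*If $\eta>0$, the upper limit in* (3.2) *is at most $1/\gamma_+$ and the lower limit is at least $-1/\gamma_-$.*

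**Proof:** Part (a) follows from Theorem 3.1.

In $[y_+,\infty)$ the threshold is at least $K>\theta^*$. So (6.2) holds there with $\theta=K$ and any $\gamma<\gamma(K)$, and each excursion ends. If an excursion starts at $m$ and is still in progress at $n$, then
$$0\le\Lambda(n)-y_+\le a_mW_m-\delta\sum_{i=m}^na_i .$$
By (7.1), this forces $\min\{n-m,m\}\le CW_m=O(\log m)$. Hence $n-m=O(\log m)$ and $a_m\log m\sim a_n\log n$. It follows that $\limsup(\Lambda(n)-y_+)/(a_n\log n)\le1/\gamma$.

In $[0,y_-)$ the threshold is at most $y_--1<\theta^*$. Argue in the same way from (6.3), with $\theta=y_--1$ and $M=K$, which is allowed for large $m$ by (a). When $\eta>0$, Lemma 5.2(b) permits every $\gamma<\gamma_-$. □

Now let $\eta>0$. We first prove (3.3). Put $z_t=(\Lambda(t)-K)/a_t=O(\log t)$. For large $t$ the projection is inactive, so
$$\xi_t=z_t-z_{t-1}\frac{a_{t-1}}{a_t}=z_t-z_{t-1}+O\Big(\frac{\log t}t\Big).$$
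Summation gives (3.3).

It remains to show that the two bounds of Lemma 7.1 are attained. Put
$$\Delta=\max_{x\le K}|V-r(x)|,\qquad\epsilon_0=\min\{|V-r(x)|:x\le K,\ r(x)\ne V\}.$$
Call $m$ an *upcrossing* if $\Lambda(m-1)<K\le\Lambda(m)$ and $X(m)\le K$. Define *downcrossings* by $\Lambda(m-1)\ge K>\Lambda(m)$ and $X(m)\le K$. At a crossing, $|\Lambda(m)-K|\le a_m\Delta$ and $|\xi_m|\ge\epsilon_0$, and $\xi_m$ has the sign of the crossing.

Let $t_1<t_2<\cdots$ be the crossings of one type after a large deterministic time. These are finite stopping times, and $t_i=O(i\log i)$ by Lemma 7.1. Fix $\nu\in(0,1)$, so that $\sum_it_i^{-\nu}=\infty$. We use Lévy's conditional Borel–Cantelli lemma in the following form:

> If $E_i\in\mathcal F_{t_{i+1}}$ and $P[E_i\mid\mathcal F_{t_i}]\ge\kappa t_i^{-\nu}$, then almost surely infinitely many $E_i$ occur.

Below, $m=t_i$ and $\sigma_n=\sum_{t=m+1}^n\xi_t$.

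*Step 1: upward deviations.* Let $m$ be an upcrossing. Put $\gamma=\gamma_+$ and $z=\nu\gamma^{-1}\log m$, and let $\phi$ be a positive eigenvector for $\rho_K(\gamma)=1$. Fix an integer $H$ with $e^{\gamma H\epsilon_0}\min\phi\ge2\max\phi$.

With conditional probability at least $p_0^H$, the next $H$ slots are still. In that case $H\epsilon_0\le\sigma_{m+H}\le H\Delta<z$. Let $\zeta$ be the first $n\ge m+H$ with $\sigma_n\notin[0,z)$.

As long as the partial sums stay in $[0,z+\Delta]$, (6.1) gives
$$K+a_n\sigma_n\le\Lambda(n)\le K+a_m(z+2\Delta)<K+1 .\tag{7.2}$$
Thus $\theta_n=K$ for $m\le n<\zeta$, and $\zeta<\infty$ by Lemma 7.1(b). From time $m+H$ to time $\zeta$, the process $e^{\gamma\sigma_n}P_K\phi(X(n))$ is therefore a bounded martingale. Optional stopping yields
$$2\max\phi\le\max\phi\,\Big(1+e^{\gamma(z+\Delta)}P[\sigma_\zeta\ge z\mid\mathcal F_{m+H}]\Big).$$
By (7.2), with conditional probability at least $\kappa m^{-\nu}$ we have $\Lambda(n)\ge K+a_nz$ at some time $n$ of the current excursion. Lévy's lemma applies, and $\log n\sim\log m$. So the upper limit in (3.2) is at least $\nu/\gamma_+$.

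*Step 2: downward deviations under the threshold $L$.* Suppose that $\gamma=\gamma(L)<\infty$, and let $m$ be a downcrossing. Require $H$ still slots followed by one down slot. Afterwards $X\le L$ and $-\sigma\ge H\epsilon_0-\Delta$.

Take $H$ large and repeat Step 1 with $-\sigma_n$, the kernel $P_L$, and the eigenvector for $\rho_L(-\gamma)=1$. The counterpart of (7.2) is
$$L<K-a_m(z+2\Delta)\le\Lambda(n)<K-a_n|\sigma_n| ,$$
so the threshold stays equal to $L$. Hence the lower limit in (3.2) is at most $-\nu/\gamma(L)$.

*Step 3: downward deviations caused by a long service.* Let $m$ be an upcrossing, and choose $H$ with $H\epsilon_0\ge K\Delta$. Require $H$ still slots, followed by $K-X(m)$ up slots. The partial sums stay nonnegative and bounded, so the threshold stays equal to $K$. The queue thus reaches $K$ at a time $m'\le m+H+K$, with $\Lambda(m')\le K+Ca_m$.

Next require $B=0$ in the following $\ell=\lfloor\nu\log m/\log(1/\bar\mu)\rfloor$ slots. Since $r(K)>V$, the iterate decreases during these slots. No arrival is admitted, the queue stays at $K$, and no new upcrossing occurs. Therefore
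$$\Lambda(m'+\ell)\le K+Ca_m-a_{m'+\ell}\,\ell\,(r(K)-V).$$
The whole pattern has conditional probability at least $p_0^{H+K}m^{-\nu}$. By Lévy's lemma and (7.1), the lower limit in (3.2) is at most $-\nu(r(K)-V)/\log(1/\bar\mu)$.

Letting $\nu\uparrow1$ in the three steps proves (3.2). □

## 8. Convergence of the costs

**A proof of Theorem 3.3**

In all three schemes, $X(t)\le L+1$ eventually. We use Lemma 5.3 with $M=L+1$.

*Schemes* (E1) *and* (E2). Here $\theta_t\to\theta^*$. With $h$ from Lemma 5.3(a) for $\theta^*$, we have for large $t$
$$c(X(t))-J^c(g)=(h-P_{\theta_t}h)(X(t))+(P_{\theta_t}h-P_{\theta^*}h)(X(t)).$$
The last term tends to zero, so (5.4) gives (3.4).

*Scheme* (E3) *with $\eta>0$.* Eventually $\theta_t\in\{L,L+1\}$. Sum (5.3) with $k=L+1$, and use (3.3) and (5.4).

*Scheme* (E3) *with $\eta=0$.* Eventually $\theta_t\in\{L-1,L,L+1\}$. Cut time into consecutive blocks $[n,n+\ell_n)$, where
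$$\ell_n=\Big\lceil\min\big\{\log^2n,\ \sqrt{(\log n)/a_n}\big\}\Big\rceil .$$
Then $\ell_n/\log n\to\infty$ and $a_n\ell_n\to0$. In a late block $\Lambda$ moves by $o(1)$, so at most one of the thresholds $L\pm1$ appears.

If one appears, let $t'\le t''$ be its first and last appearances in the block. By Lemma 7.1(c), $\Lambda(t')$ and $\Lambda(t'')$ lie within $O(a_n\log n)$ of the same endpoint of $I$. The projection is inactive in the block, so (7.1) gives
$$\sum_{t'<t\le t''}\xi_t=\frac{\Lambda(t'')-\Lambda(t')}{a_n}+O(\ell_n^2/n)=O(\log n).$$
On $[t',t'']$, use (5.3) with $k=L+1$ or $k=L$, according to which threshold appears. On the rest of the block $\theta_t=\theta^*$, and Lemma 5.3(a) applies.

By (5.4), the sum of $c(X(t))-J^c(g)$ over any late block is $O(\sqrt{\ell_n\log n})=o(\ell_n)$. Since $\ell_n=o(n)$, (3.4) follows.

*Convergence in $L^1$.* Uniform integrability passes to Cesàro averages, so only the last assertion needs proof. In (E1) the thresholds are bounded. In (E2) and (E3), apply (6.2) with $y>\max\{y_+,\Lambda(0)\}$ to get $\sup_n\Lambda(n)\le y+\sup_ma_mW_m$. For $z\ge1$, (5.2) gives
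$$P\big[\sup_ma_mW_m\ge z\big]\le Ce^{-\gamma(z-1)/a_1}\sum_me^{-\gamma/a_m},$$
and the series converges because $a_m\log m\to0$. So $\sup_n\theta_n$ has moments of all orders. Since $X(n)\le\max\{\Xi,1+\sup_t\theta_t\}$, the variables $c(X(n))$ have an integrable bound. □

**A proof of Proposition 3.4**

Put $n_0=2$ and $n_{j+1}=n_j^4$. Take $a_1=a_2=1/2$, and $a_n=1/n_{j+1}$ for $n_j<n\le n_{j+1}$. These gains are square-summable and satisfy (G). By Theorem 3.1, $\Lambda(n)\to K=L+1$, and eventually $1\le\theta_n\le K$ and $X(n)\le K$.

Under a threshold of at least $1$, two distinct next queue sizes each have conditional probability at least $p_0$. For large $j$, the two resulting values of $\Lambda(n_j)$ differ by at least $1/n_j$. By Lévy's lemma, $|\Lambda(n_j)-K|\ge1/(2n_j)$ for infinitely many $j$.

During $[n_j,n_j^2]$ the iterate moves by only $O(n_j^{-2})$. For these $j$, the threshold is therefore constant on this interval and equals $L$ or $L+1$. By Lemma 5.3(a) and (5.4), the average queue size up to time $n_j^2$ is $J(L)+o(1)$ or $J(L+1)+o(1)$. Neither $J(L)$ nor $J(L+1)$ equals $V$. □

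## 9. A proof of Theorem 3.5

Consider the running phase of stage $s$ with index $j$, on its own clock. It starts from an empty queue, so its law depends only on $(j,s)$. For the analysis, let its rule run forever, ignoring $\tau$. Throughout this phase $X(t)\le\lceil j/2\rceil$, which is at most $L+1$ when $j\le j^*+1$.

Say that the stage *errs* if it ends with $Z_\tau>0$ while $j\ge j^*$, or with $Z_\tau<0$ while $j\le j^*$.

**Lemma 9.1** *With constants independent of $j$, $s$ and $t$, the following hold.*

(a) *The stage errs at time $t$ with probability at most $C\exp(-\kappa(s+t)^{1/4})$.*

(b) *If $j\ne j^*$, then $E\tau\le Cs$.*

(c) *If $j=j^*$, then $\big|E\sum_{i<\tau\wedge t}\big(c(X(i))-J^c(g)\big)\big|\le C$.*

**Proof:** We use Lemma 5.2(a) with $\theta=L+1$. We use Lemma 5.2(b) with $\theta=\lceil\theta^*\rceil-1$ and $M=L+1$.

*(a).* First exclude the case where $j=j^*$ is even. If $j\ge j^*$, the threshold is at least $L+1$ whenever $Z\ge0$. On $[Z_t\ge0]$, let $m$ be the smallest time with $Z_m,\dots,Z_t\ge0$. Then $Z_m\le V-r(0)$, so
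$$Z_t\le V-r(0)+W_m-\delta(t-m).$$
Summing (5.2) over $m\le t$ gives the first of the bounds
$$P[Z_t>z]\le Ce^{-\kappa z}\quad(j\ge j^*),\qquad P[Z_t<-z]\le Ce^{-\kappa z}\quad(j\le j^*).\tag{9.1}$$
The second follows in the same way, since for $j\le j^*$ the threshold is at most $\lceil\theta^*\rceil-1$ whenever $Z<0$. Taking $z=w_t$ proves (a) in these cases.

If $j=j^*$ is even, the threshold is constantly $\theta^*$. By Lemma 5.3(a), $Z_t$ is then within a constant of a martingale with bounded increments. Azuma's inequality gives $P[|Z_t|>w_t]\le C\exp(-\kappa(s+t)^{1/2})$.

*(b).* Suppose that both thresholds of the stage exceed $\theta^*$. Then $Z_t\le W_0-\delta t$, so $\tau>t$ implies
$$W_0\ge\delta t-(s+t)^{3/4}\ge\delta(t-s)/2-C .$$
Now (5.2) gives $E\tau\le Cs$. The case where both thresholds lie below $\theta^*$ is symmetric.

The remaining case is $\eta=0$ and $j=2L\pm1$. Let $h$ solve $r-V=h-P_Lh$ on $\{0,\dots,L+1\}$. For $x<L$, the sum $\sum_{y\le x}\pi_L(y)(V-r(y))$ is positive, because $r$ is nondecreasing with mean $V>r(0)$. Also $\mu(h(L+1)-h(L))=r(L+1)-V>0$. By (5.1), $h$ is strictly increasing on $\{0,\dots,L+1\}$.

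The process $Y_t=Z_t-h(X(t))$ has bounded increments, with conditional mean $(P_Lh-P_{\theta_t}h)(X(t))$. By (M), $Y$ is a submartingale if $j=2L-1$ and a supermartingale if $j=2L+1$. Let $Y'=\pm Y$ be the submartingale.

Its increments have conditional second moment at least some $\kappa>0$. Indeed, at $x=0$ a still slot gives $Y$ the increment $V-r(0)$. At $x\ge1$, still and down slots give increments that differ by $h(x)-h(x-1)$.

Up to time $\tau\wedge2t$ we have $|Y'|\le R$, where $R=(s+2t)^{1/4}+C$. Before that time, $(R+Y')^2$ therefore has conditional drift at least $\kappa$. Optional stopping between $t$ and $\tau\wedge2t$ gives
$$\kappa t\,P[\tau>2t]\le4R^2\,P[\tau>t].$$
Hence $P[\tau>2t]\le\frac14P[\tau>t]$ for all $t\ge Cs$, and $E\tau\le Cs$ follows.

*(c).* If $j^*$ is even, use Lemma 5.3(a) and optional stopping. If $j^*$ is odd, (5.3) and optional stopping bound the expectation by $C+|\beta|\,E|Z_{\tau\wedge t}|$. Both bounds in (9.1) apply, so
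$$E|Z_{\tau\wedge t}|\le E|Z_t|+\sum_{n\ge1}E\big[|Z_n|;\ |Z_n|>n^{1/4}\big]\le C .\qquad\square$$

We can now prove the theorem. Let $\mathcal S$ be the number of stages that are started.

By Lemma 9.1(b), a stage with $j\ne j^*$ ends almost surely. Unless it errs, it moves the index one step towards $j^*$. A stage with $j=j^*$ ends only by erring. Since $j_m\le m$, we have $\mathcal S\le2m$ whenever $m\ge j^*$ and no stage from the $m$-th on errs. By Lemma 9.1(a), for $m\ge j^*$,
$$P[\mathcal S>2m]\le C\sum_{s\ge m}\sum_{t\ge0}e^{-\kappa(s+t)^{1/4}} .$$
So $\mathcal S$ has moments of all orders, and the last stage has index $j^*$.

Fix $n$ and split $\sum_{t<n}(c(X(t))-J^c(g))$ into phases. Condition each phase on the history at its start. Its expected contribution is then bounded in absolute value as follows.

- The first draining phase contributes at most $\mu^{-1}\sum_{x=1}^{\Xi}|c(x)-J^c(g)|$. This is integrable, since $E\Xi^{d+1}<\infty$.
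- The draining phase of a stage $s\ge2$ starts with at most $s$ customers, and contributes at most $Cs^{d+1}$.
- A running phase with $j_s\ne j^*$ has $X\le s$, and contributes at most $Cs^{d+1}$ by Lemma 9.1(b).
- A running phase with $j_s=j^*$ contributes at most $C$ by Lemma 9.1(c), with $t$ equal to the time remaining until $n$.

The expected total is thus at most $C+C\sum_ss^{d+1}P[\mathcal S\ge s]$ in absolute value. This bound is finite and does not depend on $n$. □

## 10. Some remarks

The discontinuity that obstructs the method of [10] is also the source of the fast rate. When $\eta>0$, the average increment $V-J(\lfloor y\rfloor)$ stays bounded away from zero on both sides of $L+1$, so deviations have the scale $a_n$. The second term in $\gamma_-$ comes from the state $L+1$. This state is transient under the threshold $L$, and is therefore invisible to $\rho_L$.

Several points are not settled here. When $\eta=0$, the iterate of (1.1) is shown to approach the interval $[L,L+1]$, but no convergence to a point is claimed. Condition (R) is not claimed to be necessary for (3.4); Proposition 3.4 shows only that some condition beyond those of [10] is needed. The constants in Theorems 3.5 and 4.1 depend on $\lambda$, $\mu$ and $V$, and no uniformity is claimed. Finally, assumption (A) excludes the case where the constraint is met by admitting every customer.
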